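# Exactly Confident UCB: Matching an Oracle That Knows the Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an oracle that is told the means of a Gaussian bandit, but not which arm has which. I show that when the effective number of arms is large, the best quantiles of its regret are given, to a factor of $1+o(1)$, by a one-dimensional stopping problem. I then give a single anytime algorithm that matches the oracle. For a parameter $\delta\le 1/6$, the algorithm has on each problem a regret bound that holds for all horizons with probability at least $1-\delta-o(1)$, and no oracle can improve this bound by any constant factor without failing more often. An oracle that is allowed to fail with the full probability $\delta$ gains at most a factor of $1+1/\log(1/\delta)$. These statements hold up to the cost of playing each arm once.

## 1 Introduction

The anytime OCUCB algorithm of Lattimore (2016) adapts its confidence level to an effective number of arms. That paper singles out precise finite-time lower bounds as its main open problem. This article gives a sharp lower bound on the high-probability regret of problems with many effective arms, and an anytime algorithm that meets it, leading constant included.

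There are $K$ arms with unit-variance Gaussian rewards and means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_K\ge0$. Let $\Delta_i=\mu_1-\mu_i$, let $\Delta=(\Delta_2,\dots,\Delta_K)$, and let $T_i(n)$ count the plays of arm $i$ in the first $n$ rounds. Define
$$R(n)=\sum_{i\ge2}\Delta_iT_i(n),\qquad H=\sum_{i\ge2}\frac1{\Delta_i},\qquad k=\Delta_2H .$$
The regret $R(n)$ is random and increases to a limit $R(\infty)$. In the notation of Lattimore (2016), $k=k_{2,1/2}-1$ is the effective number of arms. For $a>1$ let $\mathcal M_K(a)$ be the set of problems with
$$\Delta_2\ge K^{-a}\qquad\text{and}\qquad k\ge K^{1/a}.$$
A strategy is *symmetric* if it shuffles the arm labels uniformly before it starts. It is otherwise arbitrary and may be designed with knowledge of $\mu$ and the horizon. No consistency assumption is made.

Let $Y$ be a Brownian motion with drift $d$ under $\mathbb P_d$. Think of $Y_s$ as the amount by which the first $s$ rewards of an arm fall short of $s\mu_1$, so that $d$ is its gap. A *test* is a possibly randomised stopping time $\tau\in[0,\infty]$, at which the arm is rejected. For a list $D=(d_1,\dots,d_J)$ of positive gaps, put
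$$\alpha(\tau)=\mathbb P_0\{\tau<\infty\},\qquad \phi_\tau(d)=d\,\mathbb E_d[\tau],\qquad C_D(\tau)=\sum_j\phi_\tau(d_j),\qquad V_D(\alpha)=\inf_{\alpha(\tau)\le\alpha}C_D(\tau).$$
I call $\alpha(\tau)$ the error of the test and $C_D(\tau)$ its cost. For $\theta\in(0,1)$ and $w\in(0,\infty)^J$ let
$$c_\theta(D)=\inf_{\alpha(\tau)<\theta}\frac{C_D(\tau)}{\theta-\alpha(\tau)},\qquad \gamma_D(w)=\inf_{\alpha(\tau)<1}\frac{\sum_jw_j\phi_\tau(d_j)}{1-\alpha(\tau)} .$$
With $\ell(s)$ the vector of likelihood ratios $\ell_j(s)=\exp(d_jY_s-d_j^2s/2)$, define the test
$$\tau_\theta(D)=\inf\{s:\gamma_D(\ell(s))\ge c_\theta(D)\}.$$
It stops when $Y$ crosses a boundary, so it amounts to an upper confidence bound whose shape depends on $D$.

The algorithm is called ECUCB and takes only $K$ and $\delta$ as input. Set
$$\theta=\delta\log(e/\delta),\qquad \eta=\log^{-2}K,\qquad p=\log^{-6}K .$$
Let $\mathrm{UCB}_i=\hat\mu_i+b(T_i)$, where $\hat\mu_i$ is the empirical mean, $b(s)=\sqrt{4\log(Ks)/s}$ and $b(0)=\infty$. The algorithm joins the partial sums of each arm's rewards by independent Brownian bridges. After $T_i$ plays it has therefore seen a Brownian motion $X_i$ with drift $\mu_i$ on $[0,T_i]$.

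Each arm is put in a *pilot set* $P$ independently with probability $p$. If $P$ is empty, play is arbitrary. Starting from the *level* $m=2$, the algorithm repeats three steps.

1. Play each $j\in P$ until $2b(T_j)\le\eta(m-\mathrm{UCB}_j)$. Set $\hat D=(m-\mathrm{UCB}_j)_{j\in P}$.
2. Call $i\notin P$ *active* if $\mathrm{UCB}_i\ge m$ and the test $\tau_\theta(\hat D)$, applied to the path $s\mapsto ms-X_i(s)$, has not stopped by time $T_i$. While some arm is active, play the active arm with the largest $\mathrm{UCB}_i$.
3. Replace $m$ by $(1-\eta)m+\eta\max_{j\in P}\mathrm{UCB}_j$.

**Theorem 1.** *Fix $\delta\in(0,1/6]$, $a>1$ and $\varepsilon\in(0,1)$, put $L=\log(1/\delta)$, and let $K$ be sufficiently large. For every $\mu\in\mathcal M_K(a)$ there is a $\delta_\mu\le\delta$ with the following properties. Let $x_\mu=V_\Delta(\delta_\mu)$ and*
$$q_\mu=\mathbb P^{\mathrm{ECUCB}}\Big\{R(\infty)>(1+\varepsilon)x_\mu+\sum_i\Delta_i\Big\}.$$
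*Then $q_\mu\le\delta+\varepsilon$, and for every symmetric strategy $\pi$ and every $n\ge2x_\mu/\Delta_2$,*
$$\text{(a)}\quad\mathbb P^\pi\{R(n)>(1-\varepsilon)x_\mu\}>q_\mu,\qquad\qquad\text{(b)}\quad\mathbb P^\pi\Big\{R(n)>\frac{(1-\varepsilon)x_\mu}{1+1/L}\Big\}>\delta .$$
*If all gaps are equal, then $\delta_\mu=\delta$ and $x_\mu=2(K-1)L/\Delta_2$.*

Part (a) says that on every problem in the class, the guarantee of ECUCB lies on the oracle's own trade-off curve between regret and failure probability. Part (b) compares the two at the nominal level. Since $x_\mu\ge2LH$, the term $\sum_i\Delta_i$ is negligible when the gaps are small. The next theorem identifies the whole trade-off curve.

**Theorem 2.** *The following hold as $K\to\infty$, uniformly over $\mu\in\mathcal M_K(a)$.*

*(a) For every symmetric strategy $\pi$, every $x\ge0$ and every $n\ge(x+H)/\Delta_2$, there is a test $\tau$ with*
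$$C_\Delta(\tau)\le x+o(H)\qquad\text{and}\qquad\alpha(\tau)\le\mathbb P^\pi\{R(n)>x\}+o(1).$$

*(b) For every $\alpha\in(0,1)$, some symmetric strategy has $R(\infty)\le V_\Delta(\alpha)+o(H)+\sum_i\Delta_i$ with probability at least $1-\alpha-o(1)$.*

The bounds of Lai and Robbins (1985) are exact, but they concern a fixed problem as $n\to\infty$. The finite-time bounds of Lattimore (2016, 2018) match up to constant factors and lower-order terms, against strategies that do well on other problems too. At a fixed confidence level, the bound of Abbasi-Yadkori et al. (2011) exceeds $x_\mu$ by a factor of order $\log(K/\Delta_2)$ when the gaps are equal. Lee and Oh (2026) obtain minimax-optimal quantile bounds up to constants.

The closest instance-wise results concern best-arm identification. There the gap-entropy conjecture of Chen and Li (2016) was recently proved, up to constant factors, by Aronow et al. (2026) and Yao et al. (2026). I know of no earlier result in which a single-play bandit algorithm matches this oracle with ratio one.

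Several ingredients are classical. The tests are the tests of power one of Robbins (1970), whose Bayes versions were studied by Pollak (1978) and Lerche (1986). The ratio $\gamma_D$ is an index in the manner of Gittins (1979). Learning the test from the other arms is the compound decision idea of Robbins (1951).

**Intuition for regret bound.** Until it finds the best arm, a symmetric strategy applies roughly the same test to every arm. With many arms the total cost of doing so is nearly deterministic. The only remaining risk is that the best arm fails the test, which explains $V_\Delta$.

A small pilot reveals the distribution of the suboptimal means. It cannot reveal $\mu_1$, which belongs to a single arm, so the algorithm has to try levels from the top down. This wastes nothing only if the optimal test for each level is an initial segment of the optimal test for every lower level. The main technical result is that this nesting does hold, provided that the test is selected by the tangent to $V_D$ through the point $(\theta,0)$.

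## 2 Sequential Tests

**Important remark.** All asymptotic notation refers to $K\to\infty$ with $a$ and $\delta$ fixed, except in Appendices B to F, where $D$ is fixed. It is uniform in the problem, the strategy and the horizon. Any power of $\log K$ divided by $\Delta_2$ is $o(H)$, because $H=k/\Delta_2$. Products and inequalities between vectors are entrywise.

**Lemma 3.** *(a) Every test satisfies $\phi_\tau(d)\ge(2/d)\log(1/\alpha(\tau))$. Equality holds for the sequential probability ratio test (SPRT), which stops when $dY_s-d^2s/2$ reaches $\log(1/\alpha)$. Consequently*
$$\gamma_D(w)\ge\sum_j\frac{2w_j}{d_j}\qquad\text{and}\qquad c_\theta(D)\le\frac{4J\log(2/\theta)}{\theta\min_jd_j}.\tag{1}$$

*(b) Let $\beta=2\log\log K$. There is a test $\tau_0$ with $\alpha(\tau_0)=o(1)$ such that, for all $d\in[K^{-a},1]$ and $s\ge6\beta/d^2$,*
$$\phi_{\tau_0}(d)\le3\beta/d\qquad\text{and}\qquad\mathbb P_d\{\tau_0>s\}\le e^{-d^2s/50}.$$

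*Proof.* Part (a) is Wald's bound. If $\mathbb E_d\tau<\infty$, then Jensen's inequality gives
$$\alpha(\tau)=\mathbb E_d\exp(-dY_\tau+d^2\tau/2)\ge\exp(-d^2\mathbb E_d\tau/2),$$
and for the SPRT the exponent is constant. For (1), use $\log(1/\alpha)\ge1-\alpha$, and the SPRT for the smallest gap with error $\theta/2$.

For (b), take the minimum of the SPRTs with error $e^{-\beta}$ for the drifts $2^{-r}$, $0\le r\le\lceil a\log_2K\rceil$. Under $\mathbb P_d$, the statistic with $2^{-r}\in(d/2,d]$ has drift at least $3d^2/8$ and variance rate at most $d^2$. Wald's identity and the Gaussian tail bound give the claims. ∎

The inequality for $\gamma_D$ weights each arm by its inverse gap, as does the choice $\rho=1/2$ in OCUCB-$n$.

**Lemma 4.** *For every $w\in(0,\infty)^J$, the test $\tau_w=\inf\{s:\gamma_D(w\ell(s))\ge1\}$ minimises $\alpha(\tau)+\sum_jw_j\phi_\tau(d_j)$, and $\phi_{\tau_w}$ is non-increasing on $(0,\infty)$. Moreover, every test $\sigma$ satisfies*
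$$C_D(\sigma)\ge c_\theta(D)\,(\theta-\alpha(\sigma)),\qquad\text{with equality for }\sigma=\tau_\theta(D).\tag{2}$$

**Lemma 5.** *Let $\theta\le1/2$ and $\alpha=\alpha(\tau_\theta(D))$.*

*(a) $\alpha\log(e/\alpha)\le\theta$, with equality if the entries of $D$ are equal.*

*(b) If $C_D(\sigma)\le c_\theta(D)(\theta-\alpha(\sigma)+\varepsilon)$ with $0<\varepsilon\le1/64$, then $|\alpha(\sigma)-\alpha|\le9\sqrt\varepsilon$.*

**Lemma 6.** *Let $\eta>0$ and $\hat D\le D\le(1+\eta)\hat D$.*

*(a) $c_\theta(D)\le c_\theta(\hat D)\le(1+\eta)c_\theta(D)$.*

*(b) If $\hat D\le2$ and $\theta/\theta'\ge(1+\eta)c_\theta(\hat D)^\eta$, then $\tau_\theta(\hat D)\le\tau_{\theta'}(D)$ on every path.*

The last lemma is the reason that ignorance of $\mu_1$ costs nothing.

**Lemma 7 (nesting).** *Let $\theta<1/2$ and $\varepsilon>0$, and let $D+\varepsilon$ be the list with $\varepsilon$ added to each entry. On every path, $\tau_\theta(D+\varepsilon)$ applied to $s\mapsto Y_s+\varepsilon s$ stops no later than $\tau_\theta(D)$ applied to $Y$.*

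Lemmas 4 to 7 are proved in Appendices B to F.

## 3 Analysis of a Strategy That Knows the Means

As a warm-up I prove Theorem 2b. Take a test $\tau$ with error at most $\alpha$ and cost at most $V_\Delta(\alpha)+o(H)$. Apply an independent copy of $\tau\wedge\tau_0$ to each path $s\mapsto\mu_1s-X_i(s)$, and play the unrejected arms in turn.

With probability at least $1-\alpha-o(1)$ the best arm is never rejected. In that case
$$R(\infty)\le\sum_i\Delta_i+\sum_{i\ge2}\Delta_i\sigma_i,$$
where $\sigma_i$ is the stopping time of arm $i$. The last sum has independent terms and mean at most $V_\Delta(\alpha)+o(H)$. By Lemma 3b its variance is $O(\beta^2\sum_{i\ge2}\Delta_i^{-2})=O(\beta^2H^2/k)$. Chebyshev's inequality completes the proof. Theorem 2a is proved in Appendix A.

## 4 Proof of Theorem 1

### Step 1: Setup and the pilot

The assumption $\delta\le1/6$ gives $\theta<1/2$. Let
$$c=c_\theta(\Delta),\qquad\tau_\mu=\tau_\theta(\Delta),\qquad\delta_\mu=\alpha(\tau_\mu).$$
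Lemma 5a shows that $\delta_\mu\le\delta$, with equality for equal gaps. By (2) and Lemma 3a,
$$x_\mu=V_\Delta(\delta_\mu)=C_\Delta(\tau_\mu)=c(\theta-\delta_\mu),\qquad\delta L\le x_\mu/c\le\theta,\qquad x_\mu\ge2LH .\tag{3}$$
For equal gaps the SPRT attains the last bound.

Let $r=\lceil\log^9K\rceil$ and $N_i=|P\cap\{1,\dots,i\}|$. The processes $\exp(\pm\eta(N_i-pi)-\eta^2pi)$ are supermartingales. So with probability $1-o(1)$ we have $1\notin P$ and
$$|N_i/p-i|\le\eta i+r\qquad\text{for all }i.$$
On this event, summation by parts gives, for every sequence $f_2\ge\dots\ge f_K\ge0$,
$$(1-\eta)\sum_{i>2r}f_i\le\frac1p\sum_{j\in P}f_j\le(1+\eta)\sum_{i\ge2}f_i+(r+2)f_2 .\tag{4}$$
The best pilot arm $j_0$ then satisfies $j_0\le2r+1$.

A union bound shows that with probability at least $1-4/K$, every empirical mean of $s$ rewards is within $b(s)$ of its true mean. Condition on a pilot set satisfying the above, and on pilot rewards for which these intervals are valid. This determines the levels $m_0,m_1,\dots$ and lists $\hat D_0,\hat D_1,\dots$, whether or not the algorithm reaches them. The paths of the other arms remain independent Brownian motions.

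Put $D_l=(m_l-\mu_j)_{j\in P}$. As long as $m_l>\mu_{j_0}$, the first step of the algorithm terminates and ensures
$$\hat D_l\le D_l\le(1+\eta)\hat D_l.$$
While $m_l>\mu_1$, the level therefore drops by at least $\eta\Delta_2/2$ each time. Let $l^*$ be the first index with $m_{l^*}\le\mu_1$. The update rule gives $m_{l^*}\ge\mu_1-\eta\Delta_{j_0}$, and hence
$$(1-\eta)\Delta_i\le\Delta_i^*:=m_{l^*}-\mu_i\le\Delta_i\qquad\text{for }i\ge j_0 .\tag{5}$$
Up to and including level $l^*$, pilot arm $j$ is played $O(\log K/(\eta\Delta_j)^2)$ times. By (4) with $f_i=1/\Delta_i$, the regret due to the pilot is
$$O(pH\eta^{-2}\log K)=o(H).$$

### Step 2: One test dominates all the levels

Let $\theta'=\theta(1-\log^{-1/2}K)$, and define
$$\hat\tau=\tau_\theta(\hat D_{l^*}),\qquad\bar\tau=\tau_{\theta'}(D_{l^*}),\qquad Y^i_s=m_{l^*}s-X_i(s).$$
For $l\le l^*$, the bound (1) gives $c_\theta(\hat D_l)\le K^{O(1)}$, so that $(1+\eta)c_\theta(\hat D_l)^\eta=1+O(1/\log K)$. Lemma 6b therefore yields $\tau_\theta(\hat D_l)\le\tau_{\theta'}(D_l)$.

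Since $D_l=D_{l^*}+(m_l-m_{l^*})$, Lemma 7 now shows that the test used at level $l$ rejects arm $i$ by time $\bar\tau(Y^i)$. As long as the algorithm has not passed level $l^*$,
$$T_i\le1+\bar\tau(Y^i)\qquad\text{for every }i\notin P.\tag{6}$$

### Step 3: The final tests are nearly optimal

Let $\sigma=\tau_t(D)$ denote either $\hat\tau$ or $\bar\tau$, with $t$ and $D$ chosen accordingly. Write $\Delta_P=(\Delta_j)_{j\in P}$. Then
$$D\le D_{l^*}\le\Delta_P\le(1+3\eta)D.$$

By (1), the test $\tau_\mu$ stops no later than the time at which the likelihood ratio for $\Delta_2$ reaches $c\Delta_2/2$. Hence $\phi_{\tau_\mu}(\Delta_2)=O(\log K/\Delta_2)$. The function $\phi_{\tau_\mu}$ is non-increasing, so (4) gives
$$C_{\Delta_P}(\tau_\mu)\le(1+o(1))p\,x_\mu.$$
Lemma 6a and (3) imply
$$c_t(D)\le(1+3\eta)\frac{C_{\Delta_P}(\tau_\mu)}{t-\delta_\mu}\le(1+o(1))p\,c .$$

Next apply the left inequality of (4) to $f_i=\phi_\sigma(\Delta^*_{\max\{i,j_0\}})$. Together with (2) and the monotonicity of $\phi_\sigma$, this gives
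$$\sum_{i>2r}\phi_\sigma(\Delta_i^*)\le\frac{C_D(\sigma)}{(1-\eta)p}=\frac{c_t(D)(t-\alpha(\sigma))}{(1-\eta)p}\le c\,(\theta-\alpha(\sigma)+o(1)).\tag{7}$$

Now regard $\sigma\wedge\tau_0$ as a test for the full list $\Delta$. Its error is $\alpha(\sigma)+o(1)$. The arms $i\le2r$ contribute at most $6r\beta/\Delta_2=o(H)$ to its cost. The remaining arms contribute at most the left side of (7), because $\Delta_i^*\le\Delta_i$. Lemma 5b then shows that $\alpha(\sigma)=\delta_\mu+o(1)$. Substituting this in (7) and using (5), we obtain
$$\alpha(\hat\tau)=\delta_\mu+o(1),\qquad\sum_{i>2r,\ i\notin P}\Delta_i\,\mathbb E[\bar\tau(Y^i)]\le(1+o(1))x_\mu .\tag{8}$$

### Step 4: Putting it together

The path $Y^1$ has non-positive drift, so $\hat\tau(Y^1)<\infty$ with probability at most $\delta_\mu+o(1)$. Suppose that this does not happen and that all the confidence intervals are valid. Then arm 1 is always active at level $l^*$, and the algorithm never passes that level.

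A suboptimal arm outside $P$ is now played only when $\mathrm{UCB}_i\ge\mu_1$. At earlier levels this holds because $m_l>\mu_1$. At level $l^*$ it holds because $\mathrm{UCB}_i\ge\mathrm{UCB}_1$. Such an arm is therefore played at most $A\log K/\Delta_i^2$ times, for a constant $A$ depending on $a$. In particular the arms $i\le2r$ cause regret $o(H)$. By (6),
$$R(\infty)\le o(H)+\sum_i\Delta_i+\sum_{i>2r,\ i\notin P}\min\{\Delta_i\bar\tau(Y^i),\,A\log K/\Delta_i\}.$$
The last sum has independent terms bounded by $A\log K/\Delta_2=o(x_\mu)$. By (8) its mean is at most $(1+o(1))x_\mu$, so its variance is $o(x_\mu^2)$. Chebyshev's inequality gives
$$q_\mu\le\delta_\mu+o(1).$$

For the lower bounds let $x\le x_\mu$. Then $n\ge(x+H)/\Delta_2$, so Theorem 2a and (2) give
$$\mathbb P^\pi\{R(n)>x\}\ge\theta-x/c-o(1).$$
For $x=(1-\varepsilon)x_\mu$, the right side is at least $\delta_\mu+\varepsilon\delta L-o(1)$ by (3). This proves (a). For $x=(1-\varepsilon)x_\mu/(1+1/L)$, the bound $x_\mu/c\le\theta=\delta(1+L)$ shows that the right side is at least $\delta+\varepsilon\delta L-o(1)$. This proves (b). ∎

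## 5 Discussion

With many effective arms, high-probability regret reduces to one sequential test, and the right test can be learned at no first-order cost. The result has several limits.

**The nominal confidence level.** The ratio is exactly one at a level $\delta_\mu\le\delta$ that depends on the problem. At level $\delta$ itself I have proved only the factor $1+1/\log(1/\delta)$, except for equal gaps. Removing this factor calls for a version of Lemma 7 in which the error is held fixed instead of $\theta$. I have not been able to prove or refute that version.

**Expected regret.** ECUCB can lose the best arm permanently, so the theorem gives no useful bound on its expected regret. An analogue of Theorem 1 in expectation is impossible. A strategy that knows the means has bounded expected regret (Bubeck et al., 2013), while a consistent strategy has logarithmic regret (Lai and Robbins, 1985).

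**Few arms and short horizons.** The comparison requires $n\ge2x_\mu/\Delta_2$. Some such condition is needed, because for short horizons the oracle can settle on a nearly optimal arm without looking for the best one. When $k$ is small the cost of a test does not concentrate, and the argument does not apply.

**Rates and computation.** The error terms vanish very slowly, and the parameters were chosen to shorten the proof. The tests can be approximated by the dynamic programme of Appendix C, but I have not analysed the running time.

## A Lower Bounds

This appendix proves Theorem 2a. If $x\ge3\beta H$, take $\tau=\tau_0$. So assume $x<3\beta H$.

The test will simulate the strategy with the observed path in the place of arm 1. The difficulty is that the strategy knows exactly how many arms have each mean. It might therefore notice which mean has been duplicated, and most of the proof shows that it cannot.

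**Blocks.** Split $\{2,\dots,K\}$ into consecutive blocks of size $N=\lceil k^{1/6}\rceil$, of which the last may be shorter. For a block $B$, let its smallest and largest gaps be $\Delta_B$ and $(1+w_B)\Delta_B$. Put
$$H(B)=\sum_{i\in B}1/\Delta_i,\qquad T_B=\sum_{i\in B}T_i,\qquad B^+=B\cup\{1\}.$$
Every block has weight $H(B)\le HN/k$.

Call $B$ *narrow* if it has $N$ arms and $w_B\le(H\Delta_B)^{-2/3}$. A full block that is not narrow satisfies
$$H(B)\le\frac{NH}{H\Delta_B}\le NHk^{-1/3}\min\{1,w_B\}\le2NHk^{-1/3}\log(1+w_B).$$
Since $\sum_B\log(1+w_B)\le a\log K$, the blocks that are not narrow have total weight $O(Hk^{-1/6}\log K)$.

Take blocks in decreasing order of their gaps until their weight first reaches $H/\beta^2$, and call these blocks *far*. Their total weight is at most $2H/\beta^2$, and the narrow ones among them weigh at least $H/(2\beta^2)$.

Let $t_1$ be the last round $t\le n$ with $R(t)\le x$. On the true problem $\sum_B\Delta_B\mathbb E[T_B(t_1)]\le x$. Hence some narrow far block $S$ has
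$$\mathbb E[T_S(t_1)]\le6\beta^3N/\Delta_S^2.$$
With $M=\beta^4/\Delta_S^2$, Markov's inequality gives $\mathbb P^\pi\{T_S(t_1)>NM\}\le6/\beta$. Let $t_2$ be the last round $t\le n$ with $T_S(t)\le NM$.

**The test.** Run $\pi$, giving arm 1 the rewards $\mu_1-(Y_s-Y_{s-1})$ and simulating the other arms with their true means. Throughout, $R$ is computed with the original gaps. Put
$$\tau_1=\begin{cases}T_1(t_1\wedge t_2)&\text{if }t_1\wedge t_2<n,\\ \infty&\text{otherwise,}\end{cases}\qquad\tau=\tau_1\wedge\tau_0 .$$
This is a randomised stopping time of $Y$, because the action in round $(t_1\wedge t_2)+1$ is chosen without another reward from arm 1. Under $\mathbb P_0$ the simulation is the true problem, so
$$\alpha(\tau)\le\mathbb P^\pi\{R(n)>x\}+o(1).$$

By Lemma 3b, the blocks that are far or not narrow contribute $o(H)$ to $C_\Delta(\tau)$. Fix any other block $B$ and $j\in B$, and let $u=\lceil6\beta/\Delta_B^2\rceil$. The tail bound in Lemma 3b gives
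$$\phi_\tau(\Delta_j)\le\Delta_j\mathbb E_{\Delta_j}[\tau_1\wedge u]+o(1/\Delta_j).\tag{9}$$
If $\tau_1=\infty$, then $T_1(n)\ge n-x/\Delta_2\ge k/\Delta_2^2\ge u$. So in every case $\tau_1\wedge u=T_1(t_1\wedge t_2)\wedge u$.

Let $t_B$ be the last round $t\le t_2$ with
$$\sum_{i\notin B^+}\Delta_iT_i(t)+\Delta_B\sum_{i\in B^+}T_i(t)\le x+\Delta_Bu .$$
This condition is symmetric in the arms of $B^+$. It holds whenever $t\le t_1$ and $T_1(t)\le u$, so $\tau_1\wedge u\le T_1(t_B)\wedge u$. Furthermore,
$$R(t_B)\le x':=(1+k^{-2/3})(x+7\beta/\Delta_2)=x+o(H).\tag{10}$$
By round $t_B$, each arm of $B^+$ has been played at most $x'/\Delta_B$ times.

**Hiding the extra arm.** Define
$$f_B=\frac1{N+1}\sum_{i\in B^+}\min\{1,T_i(t_B)/u\}.$$
Let $\mathbb Q$ be the law of the simulation when arm 1 has mean $\mu_1-\Delta_S$. It does not depend on $B$ or $j$. I claim that
$$\mathbb E_{\Delta_j}\min\{1,T_1(t_B)/u\}=\mathbb E_{\mathbb Q}[f_B]+o(1/\beta).\tag{11}$$
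Think of the rewards as drawn in advance, and change their law in four steps.

1. Give every arm of $B^+$ the mean $\mu_1-\Delta_B$. On the rewards that can be used by round $t_B$, the relative entropy of this change is at most
$$(N+1)x'\Delta_Bw_B^2=O(N\beta k^{-1/3}).$$
By Pinsker's inequality the expectation changes by $o(1/\beta)$. By symmetry it now equals the expectation of $f_B$.

2. Change the mean of the first $M'=\lceil\beta^2M\rceil$ rewards of arm 1 to $\mu_1-\Delta_S$. By symmetry, the effect on the expectation of $f_B$ is the same as if a uniformly chosen arm of $B^+$ were changed. Since $\Delta_B\le\Delta_S$, the $\chi^2$-divergence of that mixture from the unchanged law is
$$\frac{\exp(M'(\Delta_S-\Delta_B)^2)-1}{N+1}\le\frac{e^{\beta^6+1}}N .$$
Here $e^{\beta^6}=K^{o(1)}$ and $N\ge K^{1/(6a)}$, so the change is $o(1/\beta)$.

3. Restore the true means of the arms in $B$. As in the first step, the change is $o(1/\beta)$.

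4. Give the remaining rewards of arm 1 the mean $\mu_1-\Delta_S$, which produces $\mathbb Q$. For $i\in S^+$, let $A_i$ be the event that arm $i$ is chosen for the $(M'+1)$th time while the other arms of $S^+$ have at most $NM$ plays in total. This step affects $f_B$ only on $A_1$.

   At most $1+NM/M'$ of the events $A_i$ occur, as one sees by looking at the last to occur. They are equally likely if all arms of $S$ are given the mean $\mu_1-\Delta_S$. On the rewards that determine $A_1$, that change has relative entropy at most $N^2M\Delta_S^2w_S^2=O(\beta^4/k)$. Therefore
$$\mathbb Q(A_1)\le\beta^{-2}+1/N+o(1/\beta)=o(1/\beta).$$

This proves (11).

**Summing the costs.** We have $uf_B\le(T_B(t_B)+u)/N$. Combining (9) and (11) and summing over $j\in B$ gives
$$\sum_{j\in B}\phi_\tau(\Delta_j)\le(1+k^{-2/3})\Delta_B\mathbb E_{\mathbb Q}[T_B(t_B)]+o(H(B)).$$
Applying (10) to the latest of the rounds $t_B$ shows that $\sum_B\Delta_BT_B(t_B)\le x'$ on every run. All the expectations are under the same law $\mathbb Q$, so $C_\Delta(\tau)\le x+o(H)$. ∎

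## B Proof of Lemma 4

By a change of measure,
$$\mathcal L(\tau):=\alpha(\tau)+\sum_jw_j\phi_\tau(d_j)=\mathbb E_0\Big[\mathbf 1\{\tau<\infty\}+\int_0^\tau\sum_jw_jd_j\ell_j(s)\,ds\Big].$$
Let $U_D(w)=\inf_\tau\mathcal L(\tau)$. Randomisation does not lower this infimum. Both $U_D$ and $\gamma_D$ are finite, non-decreasing and concave on $(0,\infty)^J$, and hence continuous. The function $\gamma_D$ is homogeneous of degree one. Also $U_D\le1$, with equality exactly when $\gamma_D\ge1$.

**A minimiser exists.** Note that $\mathcal L(\tau\wedge\sigma)+\mathcal L(\tau\vee\sigma)=\mathcal L(\tau)+\mathcal L(\sigma)$. Choose tests $\tau^{(l)}$ that come within $2^{-l}$ of the infimum. By this identity and passage to the limit, $\sigma^{(l)}=\inf_{l'\ge l}\tau^{(l')}$ comes within $2^{1-l}$. Let $\tau^*$ be the increasing limit of the $\sigma^{(l)}$. Its error is at most that of each $\sigma^{(l)}$, and the costs converge monotonically. So $\tau^*$ is a minimiser.

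**The minimiser is $\tau_w$.** By the strong Markov property, continuing from a stopping time $\sigma$ has conditional cost at least $U_D(w\ell(\sigma))$, while stopping costs $1$. Hence $\tau^*\wedge\tau_w$ is also a minimiser.

On $\{\tau^*<\tau_w\}$, the state $w\ell(\tau^*)$ lies in $\{U_D<1\}$. This set is covered by countably many open sets, on each of which one fixed test costs less than $1$. If the event had positive probability, appending one of these tests would improve on $\tau^*$. Thus $\tau_w\le\tau^*$ almost surely, and $\tau_w$ is a minimiser.

**Monotonicity.** We may assume $\gamma_D(w)<1$, since otherwise $\tau_w=0$. Write $\gamma_D(w\ell(s))=F(Y_s,s)$. The function $F$ is continuous, strictly increasing in its first argument and non-increasing in its second.

Couple paths $Y,Y'$ with drifts $d<d'$ through the same noise, and let $\tau,\tau'$ be their stopping times. We may assume $\mathbb E\tau<\infty$. Then $\tau'\le\tau$ and
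$$F(Y'_{\tau'},\tau')=1=F(Y_\tau,\tau)\le F(Y_\tau,\tau').$$
Hence $Y'_{\tau'}\le Y_\tau$, and Wald's identity gives $\phi_{\tau_w}(d')\le\phi_{\tau_w}(d)$.

Finally, $c=c_\theta(D)$ is positive and finite by Lemma 3a. Its definition gives the inequality in (2) and shows that $U_D(\mathbf 1/c)=\theta$. Since $\tau_\theta(D)=\tau_{\mathbf 1/c}$, that test attains equality. ∎

## C Discretisation

Let $G_D=1-U_D$. For a mesh $h>0$ define
$$G_{D,0}=1,\qquad G_{D,l+1}(w)=\Big(\mathbb E_0\,G_{D,l}(w\ell(h))-h\sum_jw_jd_j\Big)_+ .$$

**Lemma 8.** *If $h\to0$ and $lh\to\infty$, then $G_{D,l}(w)\to G_D(w)$. Moreover $z\mapsto G_D(e^z)$ is log-concave on $\mathbb R^J$.*

*Proof.* The number $1-G_{D,l}(w)$ is the optimal value of a modified problem. In it, stopping is allowed only at times $0,h,\dots,(l-1)h$, and a test that reaches time $lh$ pays nothing more. Rounding any test up to the grid shows that $\liminf G_{D,l}(w)\ge G_D(w)$.

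Conversely, extend a test for the modified problem as follows. At time $s=lh$, stop if $Y_s>s\min_jd_j/2$. Otherwise start a fresh SPRT for the smallest gap with error $\varepsilon$. This adds at most $\varepsilon+o(1)$ to the error and $o(1)$ to the cost. Since $\varepsilon$ is arbitrary, convergence follows.

Suppose that $G_{D,l}(e^z)$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f(z)=\mathbb E_0G_{D,l}(e^z\ell(h))$ is log-concave. The function $g(z)=h\sum_jd_je^{z_j}$ is log-convex. Thus $g/f$ is convex and $(f-g)_+=f\cdot(1-g/f)_+$ is log-concave. Induction and passage to the limit complete the proof. ∎

## D Proof of Lemma 5

Write $c=c_\theta(D)$. For $t>0$ let
$$v(t)=\min_\sigma\{t\alpha(\sigma)+C_D(\sigma)/c\}.$$
By Lemma 4, the minimum is attained by stopping when $\gamma_D(\ell(s))\ge tc$. Let $\alpha_t$ be the error of that test, so that $\alpha_1=\alpha$. The function $v$ is concave with supergradient $\alpha_t$, and $0\le v(t)\le t$. Hence
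$$\theta=v(1)=\int_0^1\alpha_t\,dt.$$

**Part (a).** Since $\gamma_D$ is concave, $\gamma_D(\ell(s))$ is a continuous non-negative supermartingale under $\mathbb P_0$. Let $t\le1$. If the process starts at or above $tc$, then $\alpha_t=1$. Otherwise Ville's inequality, applied from the time it reaches $tc$, gives $\alpha\le t\alpha_t$. So $\alpha_t\ge\min\{1,\alpha/t\}$, and integration proves the claim.

If all entries of $D$ equal $d$, then Lemma 3a gives $\gamma_D(\ell)=2J\ell_1/d$. This is a continuous martingale tending to zero, so equality holds throughout.

**Part (b).** By Lemma 8, the set $\{z:\gamma_D(e^z)<1\}$ is convex. The vector $\log\ell(s)$ is affine in the path. Therefore the set of pairs $(Y,\log t)$ with $\gamma_D(\ell(s))<tc$ for all $s$ is convex. Gaussian measures are log-concave, also in infinite dimensions (Borell, 1974). It follows that $\log(1-\alpha_t)$ is concave in $\log t$.

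Now $\tfrac34\alpha_{3/4}\le v(3/4)\le\theta\le\tfrac12$. So this concave non-decreasing function takes values in $[-\log3,0]$ for $t\ge3/4$, and its slope for $t\ge7/8$ is at most $\log3/\log(7/6)$. Consequently
$$|\alpha_t-\alpha|\le8|t-1|\qquad\text{for }|t-1|\le1/8.$$

By (2),
$$t\alpha(\sigma)+C_D(\sigma)/c\ge v(t)\ge\theta+(t-1)\alpha_t.$$
The hypothesis on $\sigma$ then gives $(t-1)(\alpha_t-\alpha(\sigma))\le\varepsilon$. Taking $t=1\pm\sqrt\varepsilon$ completes the proof. ∎

## E Proof of Lemma 6

By Lemma 4, the optimal tests for a list cost no more when the gaps are increased. Hence $c_\theta(D)\le c_\theta(\hat D)$ and $U_D\le U_{\hat D}$. By homogeneity, the latter gives $\gamma_D\le\gamma_{\hat D}$. Brownian scaling shows that $c_\theta(tD)=c_\theta(D)/t$, so
$$c_\theta(\hat D)=(1+\eta)c_\theta((1+\eta)\hat D)\le(1+\eta)c_\theta(D).$$
This proves (a).

For (b), write $\hat c=c_\theta(\hat D)$ and let $\hat\ell$ be the likelihood ratios for $\hat D$. Since $\hat D\le2$, the bound (1) gives $\hat c>\gamma_{\hat D}(\mathbf 1)\ge1$. It also gives $\hat\ell_j\le\hat c$ at every time before $\tau_\theta(\hat D)$.

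If $d_j=t\hat d_j$ with $1\le t\le1+\eta$, then $\ell_j\le\hat\ell_j^{\,t}\le\hat c^{\,\eta}\hat\ell_j$. So at every such time,
$$\gamma_D(\ell)\le\hat c^{\,\eta}\gamma_{\hat D}(\hat\ell)<\hat c^{\,1+\eta}\le\frac\theta{\theta'}c_\theta(D)\le c_{\theta'}(D).$$
The last step uses $\theta'-\alpha\le(\theta'/\theta)(\theta-\alpha)$. Thus $\tau_{\theta'}(D)$ has not yet stopped. ∎

## F Proof of Lemma 7

It suffices to treat small $\varepsilon$, provided that the required smallness is uniform as $D$ ranges over a compact subset of $(0,\infty)^J$. Finitely many steps then give the general case. Write
$$\tau=\tau_\theta(D),\quad c=c_\theta(D),\quad\alpha=\alpha(\tau),\quad V=C_D(\tau),\quad T=\sum_j\mathbb E_{d_j}\tau,\quad D'=D+\varepsilon,\quad c'=c_\theta(D').$$

**The multiplier falls quickly.** Since $\gamma_D(\mathbf 1)<c$, we have $Y_\tau\ge0$. By continuity and (1),
$$\sum_j2\ell_j(\tau)/d_j\le c\qquad\text{on }\{\tau<\infty\}.$$
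For the same reason, $\tau$ is at most the time at which $\ell_j$ reaches $cd_j/2$. Hence $\mathbb E_{d_j}\tau^2$ and $\mathbb E_{d_j}Y_\tau^2$ are bounded, uniformly on compact sets of lists. By Lemma 3a, the numbers $c$, $V$ and $T$ are bounded above and away from zero on such sets.

Use $\tau$ as a test for $D'$ by subtracting $\varepsilon s$ from the observed path. Its cost is $V+\varepsilon T$, and its error is
$$\alpha'=\mathbb E_0\big[e^{-\varepsilon Y_\tau-\varepsilon^2\tau/2};\,\tau<\infty\big].$$
A change of measure and Wald's identity give
$$c(\alpha-\alpha')\ge\mathbb E_0\Big[\sum_j\frac{2\ell_j(\tau)}{d_j}\big(1-e^{-\varepsilon Y_\tau}\big);\,\tau<\infty\Big]=\sum_j\frac2{d_j}\mathbb E_{d_j}\big[1-e^{-\varepsilon Y_\tau}\big]\ge2\varepsilon T-O(\varepsilon^2).$$
Since $V=c(\theta-\alpha)\le\theta c$,
$$c'\le\frac{V+\varepsilon T}{\theta-\alpha'}=c\,\frac{V+\varepsilon T}{V+c(\alpha-\alpha')}\le c-\frac{\varepsilon T}\theta+O(\varepsilon^2).$$
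Because $\theta<1/2$, for small $\varepsilon$ this yields
$$(1-\theta)c'<(1-\theta)c-\varepsilon T.\tag{12}$$

**Two problems with the same running cost.** Regard $\ell_j$ as a function of $(y,s)$, and put
$$\Lambda(y,s)=e^{-\varepsilon y-\varepsilon^2s/2},\qquad w_j=\frac{d_j+\varepsilon}{c\,d_j}.$$
The likelihood ratios for $D'$ at the point $(y+\varepsilon s,s)$ are $\ell/\Lambda$. Define
$$f(y,s)=c\,G_D(w\ell),\qquad g(y,s)=c'\Lambda\,G_{D'}\big(\ell/(c'\Lambda)\big).$$
We have $g(0,0)=(1-\theta)c'$. Using the test $\tau$ shows that
$$f(0,0)\ge c(1-\alpha)-V-\varepsilon T=(1-\theta)c-\varepsilon T.$$
By (12), therefore,
$$g(0,0)<f(0,0).\tag{13}$$

If $\tau_\theta(D)$ stops at $(y,s)$, then $f(y,s)=0$ because $w\ge\mathbf 1/c$. The stopping condition of $\tau_\theta(D')$ holds at $(y+\varepsilon s,s)$ exactly when $g(y,s)=0$. So it remains to rule out a point $(y_0,s_0)$ with $s_0>0$ and
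$$f(y_0,s_0)=0<g(y_0,s_0).$$

**Single crossing.** Suppose that such a point exists. Let $f_h,g_h$ be the approximations of Lemma 8, with mesh $h$ dividing $s_0$ and a common terminal time that tends to infinity as $h\to0$. By a change of measure, both satisfy the same recursion,
$$F(y,s)=\Big(\mathbb E\,F(y+\sqrt h\,Z,\,s+h)-h\sum_j(d_j+\varepsilon)\ell_j(y,s)\Big)_+,\qquad Z\sim\mathcal N(0,1).\tag{14}$$
Their terminal values are $c$ and $c'\Lambda$ respectively.

Say that a function of $y$ is *single-crossing* if it is non-negative to the left of some $y_1\in[-\infty,\infty]$ and non-positive to the right. At the terminal time $g_h-f_h$ is single-crossing.

Gaussian convolution preserves this property (Karlin, 1968). Indeed, for finite $y_1$, the convolved function multiplied by $e^{(y-y_1)^2/(2h)}$ is non-increasing in $y$. The property also survives subtracting a common function from $f_h$ and $g_h$ and taking positive parts. By (14), $g_h-f_h$ is therefore single-crossing at every grid time.

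For small $h$ we have $g_h(y_0,s_0)>f_h(y_0,s_0)$. Hence $g_h(y,s_0)\ge f_h(y,s_0)$ for all $y\le y_0$. For $y\ge y_0$, monotonicity gives $f_h(y,s_0)\le f_h(y_0,s_0)$. So
$$f_h(y,s_0)\le g_h(y,s_0)+f_h(y_0,s_0)\qquad\text{for all }y.$$
The recursion (14) carries this inequality back to time zero. Letting $h\to0$ and using $f(y_0,s_0)=0$ gives $f(0,0)\le g(0,0)$, which contradicts (13). ∎

## G Table of Notation

| Symbol | Meaning |
|---|---|
| $R(n)$ | random regret after $n$ rounds |
| $H$, $k$ | $\sum_{i\ge2}1/\Delta_i$ and the effective number of arms $\Delta_2H$ |
| $L$, $\theta$ | $\log(1/\delta)$ and $\delta(1+L)$ |
| $\alpha(\tau)$, $C_D(\tau)$ | error and cost of a test |
| $V_D(\alpha)$ | least cost at error $\alpha$ |
| $c_\theta(D)$, $\tau_\theta(D)$ | multiplier and optimal test selected by $\theta$ |
| $\gamma_D$, $U_D$, $G_D$ | stopping index, optimal value, and $1-U_D$ |
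| $\tau_0$, $\beta$ | see Lemma 3b |
| $P$, $p$, $\eta$ | pilot set, its density and its relative accuracy |
| $\delta_\mu$, $x_\mu$ | error and cost of $\tau_\theta(\Delta)$ |
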